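\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\entp}[1]{\operatorname{N}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Remote Source Coding under Gaussian Noise:\\
The Best Case for Given Power and Entropy Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CEO problem is considered for a scalar memoryless source that is observed in independent Gaussian noises of equal variance, under a sum-rate constraint and mean-squared error. The main result determines, up to universal constant factors, the least distortion over all sources of power at most $P$ and entropy power at least $N.$ It holds for every rate and every number of agents, and thus identifies the strongest lower bound that these two source parameters permit. When $P/N$ grows and the resolution is sufficiently high, the least distortion is asymptotic to $\frac{4}{\pi e}\frac{N}{P}\log\frac{P}{N}$ times that of the Gaussian source of power $P.$ In particular, the Gaussian is not the best case for a given entropy power. The logarithm has no counterpart in Shannon's bounds for direct source coding. It is shown to disappear when an unlimited number of agents may interact.
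\end{abstract}

\section{Introduction}

In direct source coding, power and entropy power confine the distortion-rate function to an interval. The worst source of power $P$ is Gaussian, and a source of entropy power $N$ can improve on it by no more than the factor $N/P$~\cite{Shannon}. Eswaran and Gastpar~\cite{EG} gave bounds of similar appearance for the {\it AWGN CEO problem,} in which $M$ agents separately describe observations of a non-Gaussian source corrupted by Gaussian noise. Their lower bound, however, involves a third quantity, the entropy power of a noisy version of the source. Their analysis for many agents controls this quantity by a smoothness assumption.

This paper asks what power and entropy power determine by themselves. We consider scalar memoryless sources, equal noise variances, the sum rate, and mean-squared error. Our contributions are these:
\begin{itemize}
\item The least distortion over all sources of power at most $P$ and entropy power at least $N$ is found up to universal constant factors, for all parameter values. (Theorem~\ref{thm-order}.)
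\item For large $P/N$ and at high resolution, the exact constant is found. Shannon's factor $N/P$ is replaced by $\frac{4}{\pi e}\frac NP\log\frac PN.$ (Theorem~\ref{thm-sharp}.)
\item Two consequences concern statements in~\cite{EG}. The Gaussian source is not the best case for a given entropy power, and it can miss the best case by an arbitrarily large factor. The $1/\log M$ lower bound for digital sensor networks holds without any smoothness assumption. (Corollaries~\ref{cor-notbest} and~\ref{cor-digital}.)
\item If the number of agents is unlimited and they hear each other, Shannon's factor $N/P$ is again correct, up to universal constants. The logarithm is thus the price of encoding without interaction. (Theorem~\ref{thm-int}.)
\end{itemize}

The converse starts from the rate decomposition of Oohama~\cite{Oohama05} and the conditioning argument of Wagner and Anantharam~\cite{WA}, as does~\cite{EG}. In place of an entropy power inequality, it then uses a packing argument, based on two-point testing in the manner of Le~Cam~\cite{LeCam}. Testing arguments entered the CEO literature in~\cite{BZV} for discrete sources and in~\cite{VV} for non-regular noise. Bounds on Hellinger distance and on Fisher information in terms of mutual information appear in~\cite{BGMNW} and~\cite{BO}, respectively. The additional fact behind our sharp constant is that the rate spent on noise is, locally, almost a quasi-convex function of the source value.

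The Gaussian case of the problem is treated in~\cite{VB,Oohama98,Oohama05,PTR}. For general sources, the bound of~\cite{EG} is the one used in the later study of rate loss~\cite{AKG} and reported in the survey~\cite{GS}. Decay orders for fixed regular models are given in~\cite{SV}. In the related setting of oblivious relaying, it was observed in~\cite{SSSK} that discrete inputs can outperform Gaussian ones.

\subsection*{Notation}

Rates are in nats. The entropy power of $X$ is $\entp{X}=e^{2h(X)}/(2\pi e),$ and its power is its variance. We write $\KL$ for relative entropy. The Hellinger distance $d_H$ is given by $d_H^2(p,q)=\sum_u(\sqrt{p(u)}-\sqrt{q(u)})^2,$ so that $d_H^2\le\KL.$ The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

\section{CEO Problem Statement}

\subsection{The Quadratic AWGN CEO Problem}

The source $X^n$ consists of $n$ independent copies of a real random variable $X.$ Agent $i,$ for $i=1,\ldots,M,$ observes $Y_i^n=X^n+Z_i^n.$ All noise samples are $\mathcal N(0,\sigma_Z^2)$ and are independent of each other and of the source. In a code of sum rate $R,$ agent $i$ sends an index $U_i,$ a function of $Y_i^n,$ and the product of the sizes of the $M$ index sets is at most $e^{nR}.$ The decoder forms $\hat X^n$ from $\mathbf U=(U_1,\ldots,U_M).$ Let $D_X(R)$ be the infimum of $\frac1n\E\|X^n-\hat X^n\|^2$ over all such codes of all lengths. By time sharing, $D_X$ is convex, and hence continuous for $R>0.$

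\subsection{The Best Case}

For $0<N\le P,$ the object of our study is
\begin{align}
D^*(R)=\inf\{D_X(R):\ \operatorname{Var}(X)\le P,\ \entp{X}\ge N\}.
\end{align}
By definition, this is the largest lower bound that is valid for all sources in the class. Throughout, we abbreviate
\begin{align}
L=\log\frac{eP}{N}\ \ge 1.
\end{align}

\section{Known Bounds and Their Limits}\label{sec-known}

Define $\varphi(r)=M(1-e^{-2r/M}).$ For $R>0,$ let $\rho$ be the solution of $R=\rho+\frac12\log(1+P\varphi(\rho)/\sigma_Z^2),$ and put
\begin{align}
s=\varphi(\rho),\qquad \delta(R)=\frac{1}{1+Ps/\sigma_Z^2}=e^{-2(R-\rho)}.\label{eq-delta}
\end{align}
The Gaussian source of power $P$ has $D_X(R)=P\delta(R)$~\cite{Oohama05,PTR}, and no source of power at most $P$ is worse~\cite{EG}.

In the other direction, \cite[Corollary~2]{EG} shows that distortion $D$ requires
\begin{align}
R\ge\frac12\log^+\frac{\entp X}{D}+\frac M2\log^+\frac{M\entp X}{M\entp{Y(M)}-\entp X\sigma_Z^2/D},\label{eq-EG}
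\end{align}
provided that the denominator is positive. Here $Y(M)$ is the average of the $M$ observations. As $M$ grows, $M(\entp{Y(M)}-\entp X)$ tends to $\kappa_X\sigma_Z^2,$ where $\kappa_X$ is the product of the entropy power and the Fisher information of $X$~\cite{EG,AKG}.

For a fixed source with $\kappa_X<\infty,$ Inequality~\eqref{eq-EG} is very accurate at small $D.$ But its second term vanishes for all large $M$ if $\kappa_X>\entp X/D.$ For a uniform source, this happens at every $D.$ The same collapse occurs whenever $N<P$ and one only uses $\entp{Y(M)}\le P+\sigma_Z^2/M.$ What remains is Shannon's bound $D\ge Ne^{-2R}.$ This decays exponentially in $R,$ whereas $P\delta(R)$ decays no faster than $1/R.$

\section{Main Results}\label{sec-main}

\subsection{The Best Case up to Universal Constants}

Define
\begin{align}
A(r)&=\frac LM+\log\left(1+\frac{L}{1+r}\right),\\
\Psi(R)&=\min\left\{1,\ \min_{0\le r\le R}\left[e^{-2(R-r)}+\frac{\sigma_Z^2}{P}A(r)\right]\right\}.
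\end{align}

\begin{thm}\label{thm-order}
There are universal constants $c,C>0$ such that, in the quadratic AWGN CEO problem with equal noise variances, for all $M\ge1,$ $R>0,$ $\sigma_Z^2>0$ and $0<N\le P,$
\begin{align}
c\,N\,\Psi(R)\ \le\ D^*(R)\ \le\ C\,N\,\Psi(R).
\end{align}
\end{thm}

The two bounds are proved in Appendices~\ref{app-order-lower} and~\ref{app-order-upper}.

Outside of some simple cases, the source that attains the upper bound is a {\it comb}: its density consists of narrow, equally spaced teeth. The decoder only identifies the tooth. Of the total rate, $R-r$ names the tooth and $r$ is spent on noise. Up to constants, $\sigma_Z^2A(r)$ is the smallest squared spacing at which this can be done with error probability $N/P.$ For fixed $P,N,\sigma_Z^2$ and all sufficiently large $M$ and $R,$ the theorem says that $D^*(R)$ is within universal factors of
\begin{align}
\frac NP\,\log\left(\frac{eP}{N}\right)\sigma_Z^2\left(\frac1M+\frac1R\right).
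\end{align}

\subsection{The Exact Constant}

\begin{thm}\label{thm-sharp}
In the quadratic AWGN CEO problem with equal noise variances, consider any sequence of parameters $(M,R,\sigma_Z^2,P,N)$ along which
\begin{align}
\frac PN\to\infty\qquad\text{and}\qquad\left(1+\frac{P}{\sigma_Z^2}\right)\delta(R)\log\frac PN\to0.\label{eq-regime}
\end{align}
Then
\begin{align}
D^*(R)=\left(\frac{4}{\pi e}+o(1)\right)N\,\delta(R)\,\log\frac PN.
\end{align}
\end{thm}

The proof is in Appendices~\ref{app-sharp-lower} and~\ref{app-sharp-upper}. For fixed $P$ and $\sigma_Z^2,$ the second condition in~\eqref{eq-regime} says that both $M$ and $R$ grow faster than $\log(P/N).$ Their ratio is unrestricted. The limit is attained by a comb with a Gaussian envelope and nearly Gaussian teeth, described through Gaussian test channels.

\begin{remark}
Theorems~\ref{thm-order} and~\ref{thm-sharp} use nothing about the source except $P$ and $N.$ For a particular smooth source, Inequality~\eqref{eq-EG} can be stronger. For a fixed ratio $P/N>1,$ we determine $D^*(R)$ only up to the constants of Theorem~\ref{thm-order}.
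\end{remark}

\subsection{Two Consequences}

The discussion after~\cite[Corollary~1]{EG} infers that the Gaussian is a best-case source for fixed entropy power. The inference overlooks the dependence of the bound on $\entp{Y(M)},$ and the conclusion does not hold. The inequalities of~\cite{EG} are not affected.

\begin{cor}\label{cor-notbest}
Fix $\sigma_Z^2,$ $N$ and $P\ge24N.$ For all sufficiently large $M$ and $R,$ there is a source of entropy power exactly $N$ and power at most $P$ whose distortion is at most $C\frac NP\log\frac{eP}N$ times that of the Gaussian source of entropy power $N.$
\end{cor}

\begin{proof}
The comb of Appendix~\ref{app-order-upper} has entropy power $N.$ With $r=R/2,$ its distortion is at most $CN[e^{-R}+\sigma_Z^2L(1/M+2/R)/P].$ By Equation~\eqref{eq-delta} with $N$ in place of $P,$ the Gaussian has distortion at least $(1/N+\min\{M,2R\}/\sigma_Z^2)^{-1}.$
\end{proof}

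In the sensor network of~\cite[Section~V]{EG}, the agents share a Gaussian multiple-access channel with signal-to-noise ratio $\mathsf{snr}$ per agent. A {\it digital} strategy conveys the indices of a CEO code reliably. As shown there, its sum rate is at most $R_M=\frac12\log(1+M^2\mathsf{snr}).$ Theorem~\ref{thm-order} therefore gives the following bound, which does not require $\kappa_X<\infty.$

\begin{cor}\label{cor-digital}
For every source of finite power $P$ and entropy power $N>0,$ a digital strategy incurs distortion at least
\begin{align}
cN\min\left\{1,\ \frac{\sigma_Z^2}{P}\log\left(1+\frac{L}{1+R_M}\right)\right\},
\end{align}
which is of order $1/\log M$ as $M\to\infty.$
\end{cor}

\section{Interacting Agents}\label{sec-int}

\subsection{Problem Statement}

An {\it interactive code} uses any finite number of agents and a fixed, finite schedule of rounds. In each round, one agent broadcasts an index that depends on its own observations and on all earlier indices. The decoder sees the whole transcript. The sum rate is $R$ if the product of the sizes of all index sets is at most $e^{nR}.$ Interaction in the CEO problem was studied earlier in~\cite{PRT}.

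Let $D^*_{\rm int}(R)$ be the infimum of the distortion over these codes and over all sources of power at most $P$ and entropy power at least $N.$ Let $\delta_\infty(R)$ be given by Equation~\eqref{eq-delta} with $\varphi(r)=2r,$ which is the limit $M\to\infty.$

\subsection{Main Result}

\begin{thm}\label{thm-int}
With equal noise variances and an unlimited number of interacting agents, for all $R>0,$ $\sigma_Z^2>0$ and $0<N\le P,$
\begin{align}
\frac1e\,N\,\delta_\infty(R)\ \le\ D^*_{\rm int}(R)\ \le\ C\,N\,\delta_\infty(R),
\end{align}
where $C$ is a universal constant.
\end{thm}

The proof is in Appendix~\ref{app-int}. Theorem~\ref{thm-sharp} allows $M$ to be arbitrarily large. In its regime, interaction therefore lowers the best-case distortion by a factor of order $\log(P/N).$ It also follows that no converse argument that remains valid under interaction can give Theorem~\ref{thm-sharp}.

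The scheme alternates between guessing the tooth and confirming the guess, an idea borrowed from the feedback scheme of Yamamoto and Itoh~\cite{YI}. To confirm, a very large group of agents is asked whether any of them has seen an extreme value. If the guess is right, they almost always remain silent, and this costs almost no rate.

\appendices

\section{Proofs of the Lower Bounds in Section~\ref{sec-main}}

In all appendices, we scale so that $\sigma_Z^2=1.$ In this appendix, we also shift so that $\E X=0.$

\subsection{Reduction to One Source Letter}

Fix a source in the class and a code of sum rate $R$ and distortion at most $D.$ Put $\bar r=\frac1nH(\mathbf U|X^n),$ which lies in $[0,R].$ Since $nR\ge I(X^n;\mathbf U)+n\bar r,$ the Shannon lower bound gives
\begin{align}
D\ge Ne^{-2(R-\bar r)}.\label{eq-slb}
\end{align}

Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Following~\cite{WA}, we condition on $\Omega=(Q,(X_k)_{k\ne Q}).$ The letter $X=X_Q$ is independent of $\Omega.$ Given $\Omega,$ the index $U_i$ is the output of a channel $g_i(\cdot|y)$ with input $Y_{i,Q}.$ These channels act independently, because their only randomness is the remaining noise of agent $i.$ Suppressing the value of $\Omega$ in the notation, define
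\begin{align}
r_i(x)=I(Y_{i,Q};U_i\,|\,X=x),\qquad r(x)=\sum_ir_i(x),\qquad \eta(x)^2=\E[(\hat X_Q-x)^2\,|\,X=x].
\end{align}
Given $X^n,$ the letters of $Y_i^n$ are independent, so $\sum_kI(Y_{i,k};U_i|X^n)\le H(U_i|X^n).$ The indices are also independent given $X^n.$ Averaging over $X$ and $\Omega,$ we obtain
\begin{align}
\E\,r(X)\le\bar r,\qquad \E\,\eta(X)^2\le D.\label{eq-budget}
\end{align}

Both lower bounds use Gibbs' inequality
\begin{align}
h(X)\le\E\,V(X)+\log\int e^{-V(x)}dx.\label{eq-gibbs}
\end{align}
We apply it for each value of $\Omega,$ bound the integral uniformly in $\Omega,$ and then average using~\eqref{eq-budget}.

\subsection{Two Lemmas}

Fix a value of $\Omega.$ Let $\gamma_x$ be the $\mathcal N(x,1)$ density, and let $p_i(u|x)=\int g_i(u|y)\gamma_x(y)dy.$ After discarding outputs that never occur, these functions are smooth and positive. Let $\Prob_x$ be the product of the laws $p_i(\cdot|x).$ Define the scores, the Fisher information, and the Bhattacharyya coefficient by
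\begin{align}
m_i(u,x)&=\partial_x\log p_i(u|x), & S_x&=\sum_im_i(U_i,x),\\
F(x)&=\sum_iF_i(x)=\sum_i\E_x\,m_i(U_i,x)^2, & B(x,x')&=\sum_{\mathbf u}\sqrt{\Prob_x(\mathbf u)\Prob_{x'}(\mathbf u)}.
\end{align}

\begin{lemma}\label{lem-two}
Let $x,x'\in\mathbb R$ and $t=(x-x')^2.$
\begin{enumerate}
\item[(a)] $|x-x'|\,B(x,x')\le\eta(x)+\eta(x').$
\item[(b)] $F(x)\le\varphi(r(x))\le2r(x).$
\item[(c)] If $t\le\frac14,$ then, with maxima taken over all $y$ between $x$ and $x',$
\begin{align}
-\log B(x,x')\le\frac t4\max_yF(y),\qquad \max_yr(y)\le(1+2t)\max\{r(x),r(x')\}.
\end{align}
\item[(d)] $-\log B(x,x')\le\min\big\{Mt/8,\ 10(e^t-1)\max\{r(x),r(x')\}\big\}.$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiply $|x-x'|\le|\hat X_Q-x|+|\hat X_Q-x'|$ by $\sqrt{\Prob_x\Prob_{x'}},$ sum over $\mathbf u,$ and apply the Cauchy--Schwarz inequality to each term.

(b) Given $X=x,$ we have $m_i=\E[Z_{i,Q}|U_i].$ So $Z_{i,Q}$ can be estimated from $U_i$ with mean-squared error $1-F_i(x).$ The Gaussian rate-distortion function gives $F_i(x)\le1-e^{-2r_i(x)}.$ Now sum over $i$ and use concavity. (The weaker bound $F\le2r$ is in~\cite{BO}.)

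(c) Write $p=p_i(\cdot|x),$ $p'=p_i(\cdot|x')$ and $d_i=d_H(p,p').$ Integrating the derivative of $\sqrt{p_i(u|y)}$ along the segment and using Cauchy--Schwarz gives $d_i^2\le\frac14|x-x'|\int F_i(y)dy.$ Hence $d_i^2\le t/4$ and
\begin{align}
\sum_id_i^2\le\frac t4\max_yF(y).\label{eq-hell}
\end{align}
Since $B=\prod_i(1-d_i^2/2)\ge\exp(-\sum_id_i^2),$ the first claim follows.

For the second claim, let $y=\lambda x+(1-\lambda)x'$ with $0<\lambda<1,$ and let $q=\lambda p+(1-\lambda)p'.$ We have
\begin{align}
\gamma_y=e^{\lambda(1-\lambda)t/2}\gamma_x^\lambda\gamma_{x'}^{1-\lambda}\le e^{t/8}\big(\lambda\gamma_x+(1-\lambda)\gamma_{x'}\big).
\end{align}
Therefore,
\begin{align}
r_i(y)&\le\int\KL(g_i(\cdot|z)\|q)\,\gamma_y(z)dz\nonumber\\
&\le e^{t/8}\big[\lambda r_i(x)+(1-\lambda)r_i(x')+\lambda\KL(p\|q)+(1-\lambda)\KL(p'\|q)\big].
\end{align}
Bound each relative entropy in the last line by the $\chi^2$-divergence, and note that $q\ge\lambda(1-\lambda)(p+p').$ The last two terms in the bracket then add up to at most
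\begin{align}
\lambda(1-\lambda)\sum_u\frac{(p-p')^2}{q}\le\sum_u\frac{(p-p')^2}{p+p'}\le2d_i^2.
\end{align}
Let $r^*=\max_yr(y),$ which is finite. Summing over $i$ and using~\eqref{eq-hell} and (b), we find
\begin{align}
r^*\le e^{t/8}\big[\max\{r(x),r(x')\}+tr^*\big].
\end{align}
The claim follows because $e^{-t/8}-t\ge1-9t/8\ge1/(1+2t)$ for $t\le\frac14.$

(d) Put $B_i=1-d_i^2/2.$ By data processing, $B_i\ge\int\sqrt{\gamma_x\gamma_{x'}}=e^{-t/8},$ which gives the first bound. For $t\le\frac14,$ the second bound follows from (b) and (c). For $t>\frac14,$ integrate
\begin{align}
d_i\le d_H(p,g_i(\cdot|z))+d_H(g_i(\cdot|z),p')
\end{align}
against $\sqrt{\gamma_x(z)\gamma_{x'}(z)}.$ By Cauchy--Schwarz and $d_H^2\le\KL,$ we get $e^{-t/8}d_i\le\sqrt{r_i(x)}+\sqrt{r_i(x')}.$ Thus
\begin{align}
-\log B_i\le\frac{1-B_i}{B_i}\le e^{3t/8}\big(r_i(x)+r_i(x')\big).
\end{align}
Sum over $i$ and use $2e^t\le10(e^t-1)$ for $t>\frac14.$
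\end{proof}

Part (a) loses a factor of two in the error exponent, which matters for Theorem~\ref{thm-sharp}. The next lemma will recover it. It rests on the fact that rare, large scores at one point force a large Fisher information nearby.

\begin{lemma}\label{lem-mgf}
For $0<\theta\le b\le1$ and $\Lambda\ge2,$
\begin{align}
\log\E_y\,e^{\pm\theta S_y}\le\frac{\theta^2}{2}\,e^{\theta\Lambda}\Big[F(y)+7e^{-b\Lambda}\big(F(y+b)+F(y-b)\big)\Big].
\end{align}
\end{lemma}

\begin{proof}
The scores are independent and have mean zero, and $e^z\le1+z+\frac12z^2e^{|z|}.$ So the left-hand side is at most $\frac{\theta^2}2\sum_{i,u}p_i(u|y)\,m^2e^{\theta|m|},$ where $m=m_i(u,y).$ The terms with $|m|<\Lambda$ contribute at most $e^{\theta\Lambda}F(y)$ to this sum.

The function $\log p_i(u|y)+y^2/2$ is convex in $y,$ being the logarithm of a Laplace transform. Hence $p_i(u|y+b)\ge p_i(u|y)e^{bm-b^2/2}$ and $m_i(u,y+b)\ge m-b.$ If $m\ge\Lambda,$ then $m-b\ge m/2,$ and since $4\sqrt e<7,$
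\begin{align}
p_i(u|y)\,m^2e^{\theta m}\le7e^{-(b-\theta)\Lambda}\,p_i(u|y+b)\,m_i(u,y+b)^2.
\end{align}
The terms with $m\le-\Lambda$ are treated in the same way, using $y-b.$ Summing completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm-order}}\label{app-order-lower}

Put
\begin{align}
a^2=\min\left\{P,\ \frac1{40}\max\left\{\frac LM,\ \log\left(1+\frac L{1+\bar r}\right)\right\}\right\}.
\end{align}
We show that the distortion exceeds $c_0a^2N/P$ for a small universal constant $c_0\le1/e.$ Since $a^2\ge\min\{P,A(\bar r)/80\},$ this and Inequality~\eqref{eq-slb} prove the bound. Suppose instead that~\eqref{eq-budget} holds with $D=c_0a^2N/P.$ Note that $D\le a^2e^{-L}.$

For integers $v\ge1,$ let
\begin{align}
\mathcal S_v=\{x:\ r(x)\le v(1+\bar r),\ \eta(x)^2\le vD\}.
\end{align}
We claim that every interval of length $\ell=a/\sqrt v$ meets $\mathcal S_v$ in a set of measure at most $16v^4\sqrt D.$

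Let $x,x'$ lie in such an intersection. Put $t=(x-x')^2$ and $z=|x-x'|/\ell\le1.$ If $a^2\le L/(40M),$ then $Mt/8\le Lz^2/4.$ Otherwise, $a^2\le\frac1{40}\log(1+L/(1+\bar r)),$ and convexity of the exponential gives
\begin{align}
e^t-1\le\frac t{a^2}\big(e^{a^2}-1\big)\le\frac{t}{a^2}\cdot\frac{L}{40(1+\bar r)}.
\end{align}
In both cases, Lemma~\ref{lem-two}(d) yields $B(x,x')\ge e^{-Lz^2/4}.$ By Lemma~\ref{lem-two}(a),
\begin{align}
ze^{-Lz^2/4}\le\beta,\qquad\text{where }\beta=2v\sqrt D/a.
\end{align}
If $\beta\le e^{-3L/8},$ then $z\le e^{-L/8}.$ This implies $Lz^2/4\le1/e$ and hence $z\le2\beta,$ that is, $|x-x'|\le4\sqrt{vD}.$ If $\beta>e^{-3L/8},$ then $D\le a^2e^{-L}$ implies $e^{L/8}<2v.$ In that case, the whole interval has length at most $a<2v\sqrt D\,e^{3L/8}<16v^4\sqrt D.$ The claim follows.

Tiling the line with intervals of length $\ell$ and using $a^2\le P,$ we obtain
\begin{align}
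\int_{\mathcal S_v}e^{-x^2/(2P)}dx\le16v^4\sqrt D\left(2+\frac{\sqrt{2\pi P}}{\ell}\right)\le Cv^5\frac{\sqrt{DP}}a.
\end{align}
Now take $V(x)=x^2/(2P)+r(x)/(1+\bar r)+\eta(x)^2/D,$ so that $\E V\le\frac52.$ If $v$ is the least integer with $x\in\mathcal S_v,$ the last two terms of $V(x)$ add up to at least $v-1.$ Summing over $v$ gives $\int e^{-V}\le C\sqrt{DP}/a.$ By Inequality~\eqref{eq-gibbs},
\begin{align}
N\le CDP/a^2=Cc_0N,
\end{align}
where $C$ does not depend on $c_0.$ This is a contradiction for small $c_0.$ \hfill$\square$

\subsection{Proof of the Lower Bound in Theorem~\ref{thm-sharp}}\label{app-sharp-lower}

Fix $0<\kappa<1.$ Suppose that, along a subsequence, there are sources and codes with distortion at most $D=\kappa LN\delta(R).$ We show that $\kappa\ge4/(\pi e).$ All asymptotic estimates below are uniform in the source, the code and $\Omega.$

By~\eqref{eq-delta} and~\eqref{eq-slb}, $\bar r\le\rho+\frac12\log L.$ Since $0\le\varphi'\le2,$ it follows that $\varphi(\bar r)\le\bar s,$ where $\bar s=s+\log L.$ Put
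\begin{align}
f(x)=\varphi(r(x))/\bar s,\qquad a^2=8L/\bar s.
\end{align}
Then $\E f(X)\le1$ by concavity, and $F\le\bar sf$ by Lemma~\ref{lem-two}(b). Condition~\eqref{eq-regime} gives
\begin{align}
\bar s\sim s\sim\frac1{P\delta(R)},\qquad a\to0,\qquad \frac{a^2}P\to0,\qquad D\sim\frac{\kappa a^2N}{8P}=\frac{\kappa e}8a^2e^{-L}.\label{eq-scales}
\end{align}
Let $t=(x-x')^2\le\frac14,$ and let $y$ lie between $x$ and $x'.$ Lemma~\ref{lem-two}(c) and the concavity of $\varphi$ yield
\begin{align}
f(y)&\le(1+2t)\max\{f(x),f(x')\},\label{eq-quasi}\\
B(x,x')&\ge\exp\big(-3L\max\{f(x),f(x')\}\,t/a^2\big).\label{eq-B}
\end{align}

Let $\nu(dx)=(2\pi D)^{-1/2}e^{-\eta(x)^2/(2D)}dx,$ and fix $0<\epsilon<1.$ We will find an integer $T,$ depending only on $\epsilon,$ such that eventually
\begin{align}
\int_{\mathcal I}e^{-f/2}d\nu\le(e^{-1/2}+C\epsilon)\,T^2\qquad\text{for every interval $\mathcal I$ of length $T^2a.$}\label{eq-window}
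\end{align}

\subsubsection*{Step 1: Each tooth has mass at most $1+o(1)$}
For integers $1\le v\le2L+1,$ now let
\begin{align}
\mathcal S_v=\{x:\ f(x)\le v,\ \eta(x)^2\le2LD\}.
\end{align}
Points with $f>2L$ or $\eta^2>2LD$ contribute at most $T^2ae^{-L}/\sqrt{2\pi D}=o(1)$ to~\eqref{eq-window}, and we discard them.

Suppose that $x,x'\in\mathcal S_v$ and $|x-x'|\le a/(4\sqrt v).$ By~\eqref{eq-B}, $B(x,x')\ge e^{-3L/16}.$ Lemma~\ref{lem-two}(a) and~\eqref{eq-scales} show that, eventually,
\begin{align}
|x-x'|\le2\sqrt{2LD}\,e^{3L/16}\le ae^{-L/4}.\label{eq-close}
\end{align}
Inserting this into~\eqref{eq-B} gives $B(x,x')=1-o(1),$ and so $|x-x'|\le(1+o(1))(\eta(x)+\eta(x')).$ Consequently, if $\mathcal J$ is an interval of length $a/(4\sqrt v),$ the set $\{x\in\mathcal J\cap\mathcal S_v:\eta(x)\le z\}$ has diameter at most $(2+o(1))z$ for every $z.$ Integrating over these level sets,
\begin{align}
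\nu(\mathcal J\cap\mathcal S_v)\le\frac{2+o(1)}{\sqrt{2\pi D}}\int_0^\infty\frac{z^2}De^{-z^2/(2D)}dz=1+o(1).\label{eq-tooth}
\end{align}
Any interval $\mathcal J$ of length at least $a$ therefore satisfies $\nu(\mathcal J\cap\mathcal S_v)\le10\sqrt v\,|\mathcal J|/a.$

The series $\sum_v\sqrt v\,e^{-(v-1)/2}$ converges, and this has two consequences. First, an interval of length $Ta$ contributes at most $CT$ to~\eqref{eq-window}. Second, there is an integer $v_0=v_0(\epsilon)$ such that the points with $f>v_0$ contribute at most $\epsilon T^2.$ It remains to consider $\mathcal S_{v_0}.$

\subsubsection*{Step 2: The function $f$ is nearly constant on most blocks}
Divide $\mathcal I$ into $T$ blocks of length $Ta.$ For integers $1\le k\le v_0/\epsilon+1,$ let $\mathcal H_k$ be the convex hull of $\{x\in\mathcal I:f(x)\le k\epsilon\}.$ The length of $\mathcal I$ tends to zero. So by~\eqref{eq-quasi}, eventually $f\le(k+1)\epsilon$ on $\mathcal H_k.$

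For a block $\mathcal B$ that meets $\mathcal S_{v_0},$ choose $k$ with $(k-1)\epsilon\le\inf_{\mathcal B}f<k\epsilon.$ Then $\mathcal B$ meets $\mathcal H_k.$ Call $\mathcal B$ {\it regular} if all points within distance $Ta$ of it belong to $\mathcal H_k.$ Otherwise, $\mathcal B$ is within distance $Ta$ of an endpoint of $\mathcal H_k.$ Thus at most $8(v_0/\epsilon+1)$ of these blocks are not regular. For large $T,$ their total contribution to~\eqref{eq-window} is at most $\epsilon T^2.$

For a regular block, put $\alpha=(k+1)\epsilon.$ Then $f\ge\alpha-2\epsilon$ on $\mathcal B,$ and $F\le\alpha\bar s$ within distance $Ta$ of $\mathcal B.$ Apply Lemma~\ref{lem-mgf} with $b=Ta$ and $\Lambda=1/(a\sqrt T).$ For $y\in\mathcal B$ and $0<\theta\le a/\sqrt\epsilon,$ it gives
\begin{align}
\log\E_y\,e^{\pm\theta S_y}\le\frac{\theta^2}2\alpha\bar s\,e^{1/\sqrt{\epsilon T}}\big(1+14e^{-\sqrt T}\big)\le(1+\epsilon)\frac{\theta^2}2\alpha\bar s,\label{eq-subg}
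\end{align}
if $T$ is large. We now fix such a $T\ge1/\epsilon.$

\subsubsection*{Step 3: The teeth in a regular block are far apart}
Let $x<x'$ belong to $\mathcal B\cap\mathcal S_{v_0},$ with $x'-x>a/(4\sqrt{v_0}).$ Let $y_0$ be their midpoint, and let $\mathcal E=\{\hat X_Q\ge y_0\}.$ By Markov's inequality, both $\Prob_x(\mathcal E)$ and $\Prob_{x'}(\mathcal E^c)$ are at most
\begin{align}
\frac{8LD}{(x'-x)^2}\le e^{-(1-o(1))L}.
\end{align}
By symmetry, we may assume that $\Prob_{y_0}(\mathcal E)\ge\frac12.$ Put $\psi(y)=-\log\Prob_y(\mathcal E),$ which is smooth and positive. Jensen's inequality gives, for $\theta>0,$
\begin{align}
-\psi'(y)=\E_y[S_y\,|\,\mathcal E]\le\frac{\psi(y)+\log\E_y\,e^{\theta S_y}}{\theta}.
\end{align}
Where $\psi(y)\le L,$ the choice $\theta^2=2\psi(y)/((1+\epsilon)\alpha\bar s)$ satisfies $\theta^2\le a^2/(4\alpha)\le a^2/\epsilon.$ So~\eqref{eq-subg} applies at those points of $\mathcal B,$ and
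\begin{align}
-\frac{d}{dy}\sqrt{\psi(y)}\le\sqrt{(1+\epsilon)\alpha\bar s/2}=\frac{2\sqrt{(1+\epsilon)\alpha L}}a.
\end{align}
Between $x$ and $y_0,$ the function $\sqrt{\min\{\psi,L\}}$ falls from $(1-o(1))\sqrt L$ to less than $1.$ Hence, eventually,
\begin{align}
x'-x\ge\frac{a}{(1+\epsilon)\sqrt\alpha}.\label{eq-far}
\end{align}

\subsubsection*{Step 4: Counting}
By~\eqref{eq-close} and~\eqref{eq-far}, the set $\mathcal B\cap\mathcal S_{v_0}$ splits into at most $1+(1+\epsilon)T\sqrt\alpha$ pieces of diameter at most $ae^{-L/4}.$ By~\eqref{eq-tooth}, a regular block therefore contributes at most
\begin{align}
(1+o(1))\,e^{-\alpha/2+\epsilon}\big(1+(1+\epsilon)T\sqrt\alpha\big)\le(e^{-1/2}+C\epsilon)T,
\end{align}
where we used $\sqrt\alpha\,e^{-\alpha/2}\le e^{-1/2}.$ This proves~\eqref{eq-window}.

Finally, take $V(x)=x^2/(2P)+\eta(x)^2/(2D)+f(x)/2,$ so that $\E V\le\frac32.$ Tiling the line with intervals of length $T^2a=o(\sqrt P)$ gives
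\begin{align}
\int e^{-V}\le(1+o(1))(e^{-1/2}+C\epsilon)\frac{\sqrt{2\pi P}\sqrt{2\pi D}}{a}.
\end{align}
Inequality~\eqref{eq-gibbs} now yields $N\le(1+C\epsilon+o(1))\,2\pi ePD/a^2.$ By~\eqref{eq-scales}, this means $1\le(1+C\epsilon)\pi e\kappa/4.$ Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\section{Proofs of the Upper Bounds in Section~\ref{sec-main}}

\subsection{Identifying a Tooth}

\begin{lemma}\label{lem-comb}
Let $a>0$ and $\ell\ge1.$ Let $X=aJ+W,$ where $J$ is an integer, $|W|\le a/4,$ and the joint law of $(J,W)$ is arbitrary. Then $M'=\lceil256\ell/a^2\rceil$ agents can form discrete symbols $V_i,$ each from its own observation and private randomness, and the decoder can form an estimate $\hat J$ from them, such that
\begin{align}
H(V_i|J)\le Ce^{-a^2/64},\qquad \Prob(|\hat J-J|\ge k)\le2e^{-\ell(2k-1)}\quad\text{for } k=1,2,\ldots
\end{align}
The rules do not depend on the law of $(J,W).$
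\end{lemma}

\begin{proof}
Let $a\hat J$ be the multiple of $a$ nearest to the average $\bar V$ of the symbols. For the error bound, it suffices to show that
\begin{align}
\Prob(|\bar V-aJ|\ge z)\le2e^{-M'az/128}\qquad\text{for }z\ge a/2.\label{eq-tail}
\end{align}

If $a\le16,$ let $V_i=\lfloor Y_i+\Theta_i\rfloor$ with $\Theta_i$ uniform on $[0,1].$ Given $X,$ the variables $V_i-X$ are independent and have mean zero. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $\frac54.$ The event in~\eqref{eq-tail} implies $|\bar V-X|\ge z/2,$ so its probability is at most $2e^{-M'z^2/10},$ which suffices. Moreover, $V_i$ is an integer with $\E[\,|V_i-aJ|\,\big|J]\le6,$ so $H(V_i|J)\le C.$

If $a>16,$ let $V_i$ be the multiple of $a$ nearest to $Y_i.$ Then $|V_i-aJ|\le4|Z_i|\mathbf 1\{|Z_i|\ge a/4\},$ and hence $a|V_i-aJ|/64\le Z_i^2/4.$ Since $\E e^{Z_i^2/4}=\sqrt2<e,$ Chernoff's bound gives the probability $\exp(M'(1-az/64)).$ This implies~\eqref{eq-tail}, because $az\ge128.$ The integer $V_i/a-J$ has mean absolute value $\mu\le e^{-a^2/32}.$ Its entropy is therefore at most $C\mu\log(e/\mu)\le C\sqrt\mu.$
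\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm-order}}\label{app-order-upper}

Fix $r\in[0,R],$ and put $\theta=e^{-2(R-r)}+A(r)/P.$ Let $K$ be a large universal constant. If $\theta\ge1/K,$ the Gaussian source of variance $N$ has distortion at most $N\le KN\min\{1,\theta\}.$ Assume from now on that $\theta<1/K.$

Suppose first that $P<24N.$ The Gaussian source of variance $P$ has distortion at most $24N\delta(R).$ If $\rho\le1+r,$ then $\delta(R)\le e^2\theta$ by~\eqref{eq-delta}. Otherwise, $s\ge\frac12\min\{M,1+r\},$ and so $\delta(R)\le1/(Ps)\le CA(r)/P\le C\theta.$

Now suppose that $P\ge24N.$ Define
\begin{align}
a^2=KP\theta,\qquad m=\lfloor\sqrt{12P}/a\rfloor,\qquad w=\sqrt{2\pi eN}/m.\label{eq-comb}
\end{align}
Since $a^2<P,$ we have $m^2\ge3P/a^2,$ and so $w^2\le6a^2N/P\le a^2/4.$ Let $X=aJ+W,$ where $J$ is uniform on $\{1,\ldots,m\}$ and $W$ is independent and uniform on $[-w/2,w/2].$ Then $\operatorname{Var}(X)\le m^2a^2/12\le P.$ Also, $h(X)=\log(mw),$ so $\entp X=N.$

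Apply Lemma~\ref{lem-comb} to each letter, with $\ell=L,$ and clip $\hat J$ to $\{1,\ldots,m\}.$ There are enough agents, because $a^2\ge KL/M$ and we may take $K\ge256.$ The estimate $a\hat J$ has distortion at most
\begin{align}
C(w^2+a^2e^{-L})\le CKN\theta.
\end{align}
By the Slepian--Wolf theorem for countable alphabets~\cite{Cover}, the symbols can be conveyed with vanishing block error probability at any sum rate above their joint entropy. The source and the estimate are bounded, so block errors have a vanishing effect. The private randomness can then be fixed without increasing the distortion.

It remains to check the rate. From $a^2\ge K\log(1+L/(1+r)),$ we get $L\le(1+r)(a^2/K)e^{a^2/K}.$ Since $M'\le L(1+256/a^2),$
\begin{align}
H(V_1,\ldots,V_{M'})\le\log m+C\,\frac{1+r}{K}(a^2+256)e^{-a^2/128}\le\log m+1+r
\end{align}
for large $K.$ On the other hand,
\begin{align}
R\ge r+\frac12\log\frac1\theta\ge r+\log m+\frac12\log\frac K{12},
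\end{align}
which is larger once $K>12e^2.$ \hfill$\square$

\subsection{Proof of the Upper Bound in Theorem~\ref{thm-sharp}}\label{app-sharp-upper}

We use the Berger--Tung theorem~\cite{Berger,Tung} in the following form. If $V_i$ is obtained from $Y_i$ by adding independent Gaussian noise, then the mean-squared error of any estimate based on $\mathbf V$ can be approached at any sum rate above $I(\mathbf Y;\mathbf V).$ For sources of finite variance, this follows from the finite-alphabet theorem by quantizing first the $V_i$ and then the $Y_i.$ See also~\cite[Appendix~B]{EG}.

Choose the added noise to have variance $1/(e^{2\rho/M}-1).$ The average of the $V_i$ is then $X+G/\sqrt s,$ with $G$ standard Gaussian, and it is a sufficient statistic for $X.$ For any source of power at most $P,$
\begin{align}
I(\mathbf Y;\mathbf V)=I(X;\mathbf V)+\rho\le\tfrac12\log(1+Ps)+\rho=R.
\end{align}

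Fix $\epsilon>0,$ and put
\begin{align}
a^2=(1+\epsilon)\frac{8L}s,\qquad v=(1+\epsilon)\frac{Na^2}{2\pi eP}.
\end{align}
By~\eqref{eq-regime}, $a^2/P\to0.$ Also, $v/a^2$ is a constant multiple of $e^{-L}.$ Let $aJ$ be the multiple of $a$ nearest to a centered Gaussian variable of standard deviation $\sqrt P-a.$ Let $W$ be an independent $\mathcal N(0,v)$ variable conditioned on $|W|\le a/L,$ and let $X=aJ+W.$ Eventually,
\begin{align}
\operatorname{Var}(X)\le(\sqrt P-a/2)^2+v\le P.
\end{align}
Furthermore, $H(J)\ge\frac12\log(2\pi e(\sqrt P-a)^2)-\log a$ and $h(W)=\frac12\log(2\pi ev)+o(1).$ Since $h(X)=H(J)+h(W),$ eventually
\begin{align}
\entp X\ge(1-o(1))\,2\pi ePv/a^2\ge N.
\end{align}

The decoder rounds $X+G/\sqrt s$ to the nearest multiple of $a.$ Put $z=a\sqrt s\,(\frac12-\frac1L),$ so that $z^2/2=(1+\epsilon-o(1))L.$ If $|G|<z,$ the error equals $W.$ In all cases, its magnitude is at most $|G|/\sqrt s+a/2.$ The distortion is thus at most
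\begin{align}
v+Ca^2e^{-z^2/2}=(1+o(1))v=\big((1+\epsilon)^2+o(1)\big)\frac4{\pi e}LN\delta(R).
\end{align}
Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm-int}}\label{app-int}

In this appendix, $R=\frac12\log(1+Ps)+\frac s2$ and $\delta_\infty(R)=1/(1+Ps).$

\subsection{Upper Bound}

Let $K$ be a large universal constant. If $\delta_\infty(R)\ge1/K,$ the Gaussian source of variance $N$ suffices. If $P<24N,$ the Gaussian source of variance $P$ suffices. Otherwise, take the comb~\eqref{eq-comb} with $\theta=\delta_\infty(R).$

We describe a protocol for one source letter. It starts from an arbitrary guess $\hat J\in\{1,\ldots,m\}$ and runs in stages $k=1,2,\ldots,$ always with fresh agents. In stage $k,$ put
\begin{align}
z=6k/a,\qquad q=\Prob(Z>z),\qquad M_k=\lceil k/q\rceil,
\end{align}
where $Z$ is standard Gaussian. A group of $M_k$ agents announce in turn whether their observation exceeds $a\hat J+3a/4+z,$ stopping at the first positive answer. A second group does the same for observations below $a\hat J-3a/4-z.$ A positive answer in either group is called an {\it alarm.} Without an alarm, the guess is kept. After an alarm, a third group runs the scheme of Lemma~\ref{lem-comb} with $\ell=k,$ and its clipped estimate becomes the new guess. Agents who are not called upon send a blank symbol.

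If the guess is wrong, each agent in one of the first two groups has probability at least $q$ of crossing its threshold. The probability of no alarm is then at most $e^{-k}.$ So the guess after stage $k$ is wrong with probability at most $3e^{-k}.$

If the guess is right, each agent crosses its threshold with probability at most $\Prob(Z>z+a/2)\le qe^{-az/2}=qe^{-3k}.$ Each group then raises an alarm with probability at most $2ke^{-3k}\le e^{-k}.$ Altogether, an alarm occurs in stage $k$ with probability at most
\begin{align}
3e^{-(k-1)}+2e^{-k}\le11e^{-k}.
\end{align}

Without an alarm, the transcript of the stage is fixed. Given an alarm, $J$ and the past, its entropy is at most
\begin{align}
2\log(M_k+1)+C\lceil256k/a^2\rceil\le Ck^2(1+a^{-2}).
\end{align}
Here we used that Lemma~\ref{lem-comb} holds for every law of $(J,W).$ Including the entropy of the alarm indicator, stage $k$ has conditional entropy at most $Ck^2e^{-k}(1+a^{-2})$ given $J$ and the past. These bounds are summable in $k.$ Also, $a^{-2}=(1+Ps)/(KP)\le2s/K,$ since $Ps\ge1.$ For any number of stages, the transcript $\Pi$ therefore satisfies
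\begin{align}
H(\Pi)\le\log m+C(1+a^{-2})\le\frac12\log(1+Ps)-\frac12\log\frac K{12}+C+\frac{2Cs}K<R,
\end{align}
provided that $K$ is large.

Run a finite number of stages on $n$ letters in parallel, and compress each round conditionally on the earlier rounds, which all parties know. By the chain rule, sum rate $R$ suffices, and the failure probability vanishes as $n\to\infty.$ The private randomness is fixed as before. As the number of stages grows, the distortion of $a\hat J$ approaches $w^2/12\le KN\delta_\infty(R).$ \hfill$\square$

\subsection{Lower Bound}

We use Talagrand's inequality~\cite{Talagrand}: if $\gamma$ is the standard Gaussian measure on $\mathbb R^n,$ then $W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma),$ where $W_2$ is the quadratic Wasserstein distance. The use of such transportation inequalities in network converses follows Bai, Wu and \"Ozg\"ur~\cite{BWO}.

Let $0<\tau<1.$ Let $\mu_\tau$ be the law of $\sqrt\tau Z+\sqrt{1-\tau}\,G,$ for independent $Z\sim\mu$ and $G\sim\gamma.$ Convexity of relative entropy along an optimal coupling of $\gamma$ and $\mu$ gives the first step in
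\begin{align}
\KL(\gamma\|\mu_\tau)\le\frac{\tau\,W_2^2(\mu,\gamma)}{2(1-\tau)}\le\frac{\tau}{1-\tau}\KL(\mu\|\gamma).\label{eq-OU}
\end{align}
That step is a standard smoothing estimate, cf.~\cite{BGL}.

Now let $\Pi$ be the transcript of any interactive code. Put $I=\frac1nI(X^n;\Pi)$ and $\bar r=\frac1nH(\Pi|X^n),$ so that $I+\bar r\le R.$ The observations that lead to a transcript $\pi$ form a product set $\prod_i\mathcal A_{i,\pi}.$ Let $\mu^{i}$ be the law of $Z_i^n$ given $X^n=x$ and $\Pi=\pi.$ It is $\gamma$ conditioned on $\mathcal A_{i,\pi}-x,$ and so
\begin{align}
\sum_i\KL(\mu^i\|\gamma)=-\log\Prob(\pi|x).
\end{align}

Let $X'=X^n+\sqrt\tau G,$ with $G\sim\gamma$ independent of everything else. Let $q(\cdot|x')$ be the law of the transcript when the agents are given independent $\mathcal N(x',(1-\tau)I_n)$ vectors. The density of $\mu_\tau$ with respect to $\gamma,$ at a point $g,$ is $\int\frac{d\mu}{d\gamma}(\sqrt\tau g+\sqrt{1-\tau}z)\,\gamma(dz).$ Consequently,
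\begin{align}
\frac{q(\pi|x+\sqrt\tau g)}{\Prob(\pi|x)}=\prod_i\frac{d\mu^i_\tau}{d\gamma}(g).
\end{align}
By Inequality~\eqref{eq-OU},
\begin{align}
I(X^n;\Pi|X')\le\E\log\frac{\Prob(\Pi|X^n)}{q(\Pi|X')}=\E\sum_i\KL(\gamma\|\mu_\tau^i)\le\frac{\tau}{1-\tau}\,n\bar r.
\end{align}
Choose $\tau=1/(1+s).$ Since $I(X^n;X')\le\frac n2\log(1+P/\tau),$ we get
\begin{align}
I\le\frac12\log(1+P(1+s))+\frac{R-I}s.
\end{align}
Insert the value of $R,$ and use $1+P(1+s)\le(1+Ps)e^{1/s}.$ This gives $I\le\frac12\log(1+Ps)+\frac12.$ By the Shannon lower bound, the distortion is at least $Ne^{-2I}\ge N\delta_\infty(R)/e.$ \hfill$\square$

\end{document}
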